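# Edge directions alone determine mixed memberships in directed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The directed degree corrected mixed membership model of Qing (2021) allows degree heterogeneity on one side only, because its normalization cannot identify two sets of degree parameters. We show that much more can be allowed. Besides out-degree and in-degree parameters, every unordered pair of nodes may carry an arbitrary unknown effect, so that the undirected skeleton is a pure nuisance. Under an explicit general position condition, the edge directions still determine the number of communities, both membership matrices and the connectivity matrix. The key step is a rigidity theorem for the entrywise ratio of a low-rank matrix to its transpose. For a fixed number of communities and well-conditioned parameters, we give a polynomial-time estimator with an error bound valid for every skeleton. If the skeleton is any supergraph of a random graph of mean degree $d$, the mean squared error is $O(1/d)$. This rate is minimax optimal and also holds for bounded $d$.

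## 1 Introduction

Mixed membership models describe each node of a network by a probability vector over $K$ communities (Airoldi et al. 2008). For undirected networks with degree heterogeneity, Jin, Ke and Luo (2017) and Mao, Sarkar and Chakrabarti (2018) recover these vectors from a simplex or a cone formed by eigenvectors. Jin and Ke (2017) and Ke and Wang (2022) determine optimal rates up to logarithms.

In a directed network a node has a row membership for sending and a column membership for receiving (Rohe, Qin and Yu 2016; Qing and Wang 2021). Qing (2021) adds row degree parameters, obtaining the model DiDCMM with mean $\Theta_r\Pi_rP\Pi_c'$. That paper proves a node-wise error of order $\sqrt{\log n/d}$ in well-conditioned networks of mean degree $d$. It sets aside the two-sided mean $\Theta_r\Pi_rP\Pi_c'\Theta_c$, because unit diagonals of $P$ identify it only if in-degree and out-degree parameters are tied together. A related scaling ambiguity appears in multilayer networks (Park and Arroyo 2026).

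All these guarantees need an expected adjacency matrix of low rank. However, whether two nodes interact also depends on distance, common friends and unrecorded covariates. Low-rank models cannot even reproduce the triangles among low-degree nodes seen in real networks (Seshadhri et al. 2020).

The two difficulties are connected by the identity
$$\theta_r(i)\theta_c(j)=\big[\theta_c(i)\theta_c(j)\big]\cdot\frac{\theta_r(i)}{\theta_c(i)}. \tag{1}$$
It says that the two-sided model is DiDCMM multiplied entrywise by a symmetric matrix. We let this symmetric matrix be arbitrary. Our contributions are the following.

(i) We prove that the resulting model, which has $\binom n2$ nuisance parameters, is identifiable (Theorem 2.2). No equation linking the row and column degree parameters is imposed.

(ii) We give a polynomial-time estimator whose error is bounded by a computable index of the skeleton (Theorem 4.6). It attains the minimax rate even if an adversary who knows the memberships adds arbitrary edges to a random skeleton (Corollary 4.7 and Theorem 4.9).

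(iii) For independent pairs with moderately varying effects, we obtain the node-wise rate $\sqrt{\log n/d}$ of Qing (2021), with one pure node per community (Theorem 4.8).

For $K=1$ our model is quasi-symmetry (Caussinus 1965), or equivalently the model of Bradley and Terry (1952). Yang et al. (2024) treat that case against an edge-adding adversary. We take the idea of reweighting the skeleton from them and from Cheng and Ge (2018). Lee and Chen (2026) study intransitive comparisons whose log-odds matrix has low rank or small nuclear norm, on nearly uniform random designs. Here the log-odds matrix need not have low rank, and the target is a factorization hidden behind it.

One step of our rigidity proof adapts the idea of a lemma of Huang (1999) in CR geometry. The algorithm also uses max-norm denoising (Srebro and Shraibman 2005), enumeration over a few seed nodes (Arora, Karger and Karpinski 1999), and filtering before corner hunting (Jin et al. 2024).

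Section 2 gives the model, Section 3 the algorithm and Section 4 the error bounds. Section 5 discusses limitations. All proofs are in the appendices.

***Notations.*** The transpose of $B$ is $B'$, and $B^{-T}=(B')^{-1}$. The entrywise product is $\circ$, $J$ is the $n\times n$ matrix of ones, and $\Delta$ is the probability simplex in $\mathbb R^K$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. For a list $a=(a_i)_{i\le n}$, put $\|a\|_n^2=n^{-1}\sum_i|a_i|^2$. For an $n\times n$ matrix $B$, put
$$\|B\|_\diamond=\sup_{|v_j|\le1}\Big\|\Big(\frac1n\sum_jB_{ij}v_j\Big)_i\Big\|_n,\qquad \gamma(B)=\min_{B_{ij}=\langle u_i,v_j\rangle}\max_i|u_i|\max_j|v_j|,$$
where the vectors may have any dimension. Both norms have semidefinite representations.

A *form of bidegree $(a,b)$* is a polynomial $p(x,y)$ on $\mathbb R^K\times\mathbb R^K$ that is homogeneous of degree $a$ in $x$ and $b$ in $y$. The norm of its coefficient vector is $|p|$. Positive constants $c,C$ depend only on $K\ge2$ and on the number $\kappa$ of Assumption 4.1.

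## 2 The pair corrected mixed membership model

Node $i\in\{1,\dots,n\}$ has memberships $\pi_{r,i},\pi_{c,i}\in\Delta$, which form the rows of $\Pi_r,\Pi_c$. It also has a parameter $\theta_i>0$, which plays the role of $\theta_r(i)/\theta_c(i)$. For a $K\times K$ matrix $P$ with positive entries, put
$$\Omega_{ij}=\theta_i\,\pi_{r,i}'P\pi_{c,j},\qquad T_{ij}=\frac{\Omega_{ij}-\Omega_{ji}}{\Omega_{ij}+\Omega_{ji}}.$$

**Definition 2.1.** In the *pair corrected mixed membership* (PCMM) model, the skeleton $G$ is a simple undirected graph with an arbitrary law, which may depend on the parameters. Given $G$, its edges are oriented independently, and $\{i,j\}$ becomes $i\to j$ with probability $\Omega_{ij}/(\Omega_{ij}+\Omega_{ji})$.

We record the data as $F_{ij}=-F_{ji}=1$ when $i\to j$, and $F_{ij}=0$ off $G$. Thus $\mathbb E[F_{ij}\mid G]=T_{ij}$ on the edges. Two broad families of adjacency matrices $A$ reduce exactly to PCMM.

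**(a) Arbitrary pair effects.** Suppose the pairs $(A_{ij},A_{ji})$, $i<j$, are independent, and
$$\mathbb P(A_{ij}=1)=S_{ij}\Omega_{ij},\qquad S=S'\ \text{unknown}. \tag{2}$$
The two entries of a pair may be dependent. In every pair, erase one of the two entries by a fair coin. The result follows PCMM, with independent edges of probabilities $S_{ij}(\Omega_{ij}+\Omega_{ji})/2$. By (1), this family contains DiDCMM and its two-sided version whenever $P$ is positive and rows and columns index the same nodes.

**(b) Arbitrary undirected dependence.** Suppose $\mathbb P(A=a)\propto\Psi(a+a')\prod_{i\ne j}\Omega_{ij}^{a_{ij}}$ for an unknown function $\Psi\ge0$. For example, $\Psi$ may reward triangles and reciprocity. Discarding the reciprocated pairs gives PCMM.

The law of the data determines $T$ as soon as every pair has a positive probability of being an edge. We use three conditions.

- **(I1)** $P$ is positive, nonsingular and doubly stochastic.
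- **(I2)** Every row community and every column community has a pure node.
- **(I3)** No nonzero form of bidegree $(K,K)$ vanishes at all the pairs $(\pi_{r,i},\pi_{c,i})$.

Double stochasticity is a normalization, which replaces that of unit diagonals. Sinkhorn (1964) proved that every positive square matrix equals $D_1PD_2$ with $P$ doubly stochastic and $D_1,D_2$ positive diagonal. Here $P$ is unique, and $(D_1,D_2)$ is unique up to $(sD_1,D_2/s)$. Absorbing $D_1,D_2$ rescales the membership coordinates and preserves pure nodes.

Condition (I3) holds once $\binom{2K-1}{K}^2$ nodes have generic memberships. This means 9 nodes for $K=2$ and 100 nodes for $K=3$.

**Theorem 2.2 (Identifiability).** *Let two parameter sets, with $K\ge\tilde K$ communities, satisfy (I1) and (I2), and let the first satisfy (I3). If $T=\tilde T$, then $K=\tilde K$. After relabelling the row and column communities, $\Pi_r=\tilde\Pi_r$, $\Pi_c=\tilde\Pi_c$, $P=\tilde P$, and $\theta$ is proportional to $\tilde\theta$.*

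**Remark 2.3.** Condition (I3) cannot be dropped. If $\Pi_r=\Pi_c$ and $P=P'$, then $T$ depends only on $\theta$.

For $K=2$ the bidegree cannot be lowered either. Take $n\ge7$ distinct $t_i\in[0,1]$ and $s\ge0$, and consider
$$(t_j+s+2)^2-(t_i+s)^2=(t_j-t_i+2)(t_i+t_j+2s+2).$$
Like every positive matrix of rank two, this has the two-sided form with (I1) and (I2). The last factor is symmetric, so $T$ does not depend on $s$. The row memberships do depend on $s$, because they have the same cross-ratios as the numbers $(t_i+s)^2$. Finally, a relation of bidegree $(2,1)$ or $(1,2)$ at seven points $(u^2,(u+2)^2)$ holds identically in $u$. Comparing odd parts in $u$, or in $u+2$, shows that it is trivial.

## 3 Algorithm

### 3.1 Rigidity and the ideal case

Give node $i$ the position $z_i=(x_i,y_i)=(\theta_iP'\pi_{r,i},\pi_{c,i})$, so that $\Omega_{ij}=\langle x_i,y_j\rangle$. A list of positions is written $Z=(X,Y)$, where $X,Y\in\mathbb R^{n\times K}$. For $z=(x,y)$ and $w=(u,v)$, put
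$$t(z,w)=\frac{\langle x,v\rangle-\langle u,y\rangle}{\langle x,v\rangle+\langle u,y\rangle},\qquad T(Z)_{ij}=t(z_i,z_j).$$

**Theorem 3.1 (Rigidity).** *Let $z_i,\tilde z_i\in\mathbb R^{2K}$ be indexed by any set, with $\langle x_i,y_j\rangle>0$ and $\langle\tilde x_i,\tilde y_j\rangle>0$ for all $i,j$. Suppose no nonzero form of bidegree $(K,K)$ vanishes at all $z_i$. If $t(z_i,z_j)=t(\tilde z_i,\tilde z_j)$ for all $i,j$, then there are an invertible $M$ and numbers $c_i>0$ such that*
$$\tilde z_i=c_i\,(M^{-T}x_i,\ My_i)\quad\text{for all }i.$$

No general position is assumed for the competitor $\tilde z$. To remove the factors $c_i$, define
$$g_M(x,y)=\frac{(M^{-T}x,\ My)}{\mathbf 1'My},\qquad \mathcal M(L)=\{M:\ \|M\|,\|M^{-1}\|\le L,\ \ M'\mathbf 1\ge L^{-1}\mathbf 1\}.$$
Then $g_Mg_N=g_{MN}$. For $M\in\mathcal M(L)$ we call $Z^*=g_MZ$ a *representative* of the true positions. It satisfies $T(Z^*)=T$.

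Any representative yields the memberships. Let $b^*$ be the mean of the $y_j^*$. The points $x_i^*/\langle x_i^*,b^*\rangle$ lie in one simplex and the points $y_i^*$ lie in another, with the pure nodes at the corners. The corners are the columns of $U=M^{-T}P'D_1$ and $V=MD_2$, for certain positive diagonal $D_1,D_2$. Hence
$$U'V=D_1PD_2,\qquad D_1U^{-1}x_i^*=\frac{\theta_i\,\pi_{r,i}}{\mathbf 1'My_i},\qquad D_2V^{-1}y_i^*=\frac{\pi_{c,i}}{\mathbf 1'My_i}. \tag{3}$$
Corner hunting followed by Sinkhorn scaling therefore recovers $P,\Pi_r,\Pi_c$ exactly.

### 3.2 The DiMO algorithm

Define the index of a skeleton by
$$\delta(G)=\min_W\Big\{\|W-J\|_\diamond+\frac1n\max_i|W(i,:)|\Big\}, \tag{4}$$
where $W$ ranges over nonnegative symmetric matrices supported on the edges of $G$. Adding edges cannot increase $\delta(G)$.

Put $\mathcal Z=[\kappa^{-2},\kappa]^K\times\Delta$. For $n\times n$ matrices $E$ and $B$, put
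$$\mathcal R_E(B)=B-B'-E\circ(B+B').$$
Every representative satisfies $\mathcal R_T(X^*Y^{*\prime})=0$. The constants $C_0,C_1,C_2,R,\varepsilon_0$ below are fixed in the proofs.

**Algorithm 1: Directed Memberships from Orientations (DiMO).**

*Input:* $F$, $K$, $\kappa$, and a lower bound $\alpha n$ on the number of pure nodes in each row and column community.

1. **Reweight.** Solve (4) to get $W$ and $\delta=\delta(G)$. Set $\hat T=W\circ F$.

2. **Start.** Let $\bar T$ minimize $\|B-\hat T\|_\diamond$ subject to $\gamma(B)\le C_0$. Let $\mathcal N$ be a $\sqrt\delta$-net of $\mathcal Z$ with $O(\delta^{-K})$ points. For every choice of nodes $j_1,\dots,j_{K^2}$ and points $w_1,\dots,w_{K^2}\in\mathcal N$, form a candidate whose $i$-th position minimizes
$$\sum_a\big(t(z,w_a)-\bar T_{ij_a}\big)^2\quad\text{over }z\in\mathcal N.$$
Keep the candidate $Z^\sharp$ with the smallest $|T(Z^\sharp)-\bar T|$. Set $Z_0=g_{\operatorname{diag}(a^\sharp)}Z^\sharp$, where $a^\sharp$ is the mean of the $x_i^\sharp$.

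3. **Refine.** For $s=0,1,\dots$, while $\varepsilon_s:=2^{-s}\varepsilon_0>C_1\delta$, let $Z_{s+1}$ minimize
$$\big\|\mathcal R_{\hat T}(\tilde XY_s'+X_s\tilde Y'-X_sY_s')\big\|_\diamond \tag{5}$$
over all $\tilde Z$ with $\mathbf 1'\tilde y_i=1$, $|\tilde z_i|\le R$ and $\|\tilde Z-Z_s\|_n\le\varepsilon_s$. Call the last iterate $\hat Z$.

4. **Find corners.** Let $\hat b$ be the mean of the $\hat y_j$, and let $\tau=C_2\delta/\sqrt\alpha$. In each of the clouds $\{\hat x_i/\langle\hat x_i,\hat b\rangle\}$ and $\{\hat y_i\}$, keep the points that have at least $\alpha n/2$ points within distance $2\tau$. (A point with zero denominator is set to $0$.) Apply successive projection to the kept points to get $\hat U$ and $\hat V$.

5. **Scale.** Compute the Sinkhorn decomposition $\hat U'\hat V=\hat D_1\hat P\hat D_2$. Output the positive parts of $\hat D_1\hat U^{-1}\hat x_i$ and $\hat D_2\hat V^{-1}\hat y_i$, each normalized to sum to one. Replace an undefined output by $\mathbf 1/K$.

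Successive projection selects a longest vector, projects all vectors onto its orthogonal complement, and repeats until $K$ points are selected.

We have $1/(2\sqrt n)\le\delta\le1$. Indeed, $W=0$ is feasible, and $\|W-J\|_\diamond\le1/2$ forces some row of $W$ to have mean at least $1/2$. Hence there are $n^{O(K^3)}$ candidates and $O(\log n)$ convex programs. Solving the programs to accuracy $1/n$ changes only constants, so DiMO runs in polynomial time for fixed $K,\kappa$.

### 3.3 A node-wise version

Split the nodes into $V_1,V_2$ by fair coins. Run Steps 1–3 on $V_1$, with $4\kappa$ in place of $\kappa$. For $i\in V_2$, let $\hat z_i$ minimize $|\mathcal E_i(z)|$ subject to $\mathbf 1'y=1$, where
$$\mathcal E_i(z)=\sum_{j\in V_1,\ j\sim i}\big[(1-F_{ij})\langle x,\hat y_j\rangle-(1+F_{ij})\langle\hat x_j,y\rangle\big]\,\hat y_j\hat x_j'. \tag{6}$$
This is a linear least squares problem. Re-estimate the nodes of $V_1$ from those of $V_2$ in the same way. Then run Steps 4–5, keeping all points.

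## 4 Consistency results

The following assumption makes (I1) and (I3) quantitative.

**Assumption 4.1.** Conditions (I1) and (I2) hold, $\kappa^{-1}\le\theta_i\le\kappa$, and all entries and singular values of $P$ are at least $\kappa^{-1}$. Every form $p$ of bidegree $(K,K)$ satisfies
$$\frac1n\sum_ip(\pi_{r,i},\pi_{c,i})^2\ge\kappa^{-1}|p|^2.$$

Suppose a fixed positive fraction of the pairs $(\pi_{r,i},\pi_{c,i})$ are drawn independently from any fixed density on $\Delta\times\Delta$. By the law of large numbers, the last inequality then holds for some fixed $\kappa$ with probability tending to one. In the two-sided model, the bound on $\theta_i$ concerns only the ratio $\theta_r(i)/\theta_c(i)$, so hubs are allowed.

Assumption 4.1 is in force throughout this section.

**Lemma 4.2.** *For every $G$, with conditional probability at least $1-e^{-n}$, we have $\|\hat T-T\|_\diamond\le C\delta$.*

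**Lemma 4.3 (Start).** *There is $L=L(K,\kappa)\ge\kappa^2$ with the following property. For each $\varepsilon>0$ there is $\delta_0=\delta_0(K,\kappa,\varepsilon)>0$ such that, if $\delta\le\delta_0$ and the event of Lemma 4.2 holds, then $\|Z_0-g_MZ\|_n\le\varepsilon$ for some $M\in\mathcal M(L)$.*

Let $R$ be the maximum of $|g_Mz|$ over $M\in\mathcal M(2L)$ and $z\in\mathcal Z$. When $\mathbf 1'y=1$, the first-order term of $g_{I+B}(z)$ in $B$ is
$$\dot g_B(z)=(-B'x,\ By)-(\mathbf 1'By)\,z.$$

**Lemma 4.4 (Infinitesimal rigidity).** *Let $Z^*=g_MZ$ with $M\in\mathcal M(2L)$. Let $H=(H_x,H_y)$ satisfy $H_y\mathbf 1=0$. Then there is a $K\times K$ matrix $B$ with $\|B\|\le C\|H\|_n$ and*
$$\|H-\dot g_B(Z^*)\|_n\le C\,\|\mathcal R_T(H_xY^{*\prime}+X^*H_y')\|_\diamond.$$

**Lemma 4.5 (Positions).** *If $\delta\le c$ and the event of Lemma 4.2 holds, then $\|\hat Z-g_MZ\|_n\le C\delta$ for some $M\in\mathcal M(2L)$.*

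Define the loss
$$\ell(\hat\Pi,\Pi)=\min_{\mathcal P}\frac1n\sum_i\|\hat\Pi(i,:)-\Pi(i,:)\mathcal P\|_1^2,$$
where $\mathcal P$ ranges over permutation matrices. Our main estimation result follows.

**Theorem 4.6.** *Suppose every row and column community has at least $\alpha n$ pure nodes. For every skeleton $G$, with conditional probability at least $1-e^{-n}$, DiMO satisfies*
$$\ell(\hat\Pi_r,\Pi_r)+\ell(\hat\Pi_c,\Pi_c)\le C\,\delta(G)^2/\alpha.$$

**Corollary 4.7.** *In Theorem 4.6, let $G$ be obtained from an Erdős–Rényi graph with edge probability $d/n$, $1\le d\le n$, by adding any edges before orientation. The added edges may depend on that graph and on all parameters. With probability at least $1-Cn^{-3}$, and also in expectation,*
$$\ell(\hat\Pi_r,\Pi_r)+\ell(\hat\Pi_c,\Pi_c)\le\frac{C}{\alpha d}.$$
*In particular, under (2) the expected loss is at most $C/(\alpha n\rho)$ whenever all $S_{ij}\ge\rho$.*

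The added edges may vastly outnumber the random ones. They may form hubs, cliques, a geometric graph or a misleading community structure.

**Theorem 4.8 (Node-wise error).** *Let the edges of $G$ be independent with probabilities $p_{ij}$. Put $d_i=n\min_{j\ne i}p_{ij}$ and $d=\min_id_i$. Suppose $(n^{-1}\sum_jp_{ij}^2)^{1/2}\le\kappa d_i/n$ for every $i$. With probability at least $1-Cn^{-3}$, the estimator of Section 3.3 satisfies, after relabelling,*
$$\max_i\big(\|\hat\pi_{r,i}-\pi_{r,i}\|_1+\|\hat\pi_{c,i}-\pi_{c,i}\|_1\big)\le C\sqrt{\frac{\log n}{d}}.$$

Only one pure node per community is needed here. The theorem covers (2) whenever $S_{ij}$ is within a constant factor of $\rho w_iw_j$, where the $w_i\ge1$ have bounded mean square. The rate is then $\sqrt{\log n/(n\rho)}$. This is the rate stated in Corollary 4.7 of Qing (2021) for constant $S$.

**Theorem 4.9 (Lower bound).** *Let $\kappa$ and $n$ exceed constants depending on $K$, and let $\alpha\le1/(8K)$. Let $G$ have any known law that does not depend on the parameters, with at most $nd$ edges in expectation, where $d\ge1$. Over the parameters allowed in Theorem 4.6,*
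$$\inf_{\hat\Pi_r}\sup\mathbb E\,\ell(\hat\Pi_r,\Pi_r)\ge\frac cd,\qquad \inf_{\hat\Pi_c}\sup\mathbb E\,\ell(\hat\Pi_c,\Pi_c)\ge\frac cd.$$

For fixed $\alpha$, the minimax rate in the setting of Corollary 4.7 is therefore $1/d$.

## 5 Discussion and conclusion

Modulo symmetric factors, one-sided degree correction loses no generality. Under (I1)–(I3), all memberships can be identified without modelling the skeleton. In well-conditioned models they can also be estimated at the optimal rate.

The results have limits. Rows and columns must index the same nodes, and $P$ must be positive. Condition (I3) excludes networks with only pure nodes and networks with $\Pi_r=\Pi_c$. The case of equal memberships and asymmetric $P$ needs a different rigidity theorem.

We also do not track the dependence on $K$ and $\kappa$, and one constant comes from compactness. The enumeration in Step 2 is polynomial but not practical, and we report no simulations. A fast initialization and a node-wise bound against an unrestricted adversary remain open.

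## Appendix A Proofs for identifiability

### A.1 Proof of Theorem 3.1

Multiplying by a monomial shows that no nonzero form of bidegree $(a,b)$ with $a,b\le K$ vanishes at all $z_i$. We use this repeatedly.

**Step 1: a linear system of corank one.** Define
$$E_j(z,\tilde z)=\langle x,y_j\rangle\langle\tilde x_j,\tilde y\rangle-\langle x_j,y\rangle\langle\tilde x,\tilde y_j\rangle.$$
The hypothesis says that $E_j(z_i,\tilde z_i)=0$ for all $i,j$. Choose finitely many $E_j$ that span all of them, and write these as the vector $N(z)\tilde z$.

The first $K$ columns of $N(z)$ are linear in $y$, and the last $K$ are linear in $x$. Every minor is thus a form of bidegree at most $(K,K)$. So the maximal rank $r$ of $N(z)$ is attained at a data point, which we call $z_0=(x_0,y_0)$. Since $N(z_0)\tilde z_0=0$, we have $r\le2K-1$.

The rank is constant near $z_0$. Near $(z_0,\tilde z_0)$, the solutions of $N(z)\tilde z=0$ therefore form a manifold of dimension $4K-r$.

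Now consider the linear map $z\mapsto N(z)\tilde z_0$. For each $j$, the pair $(\langle\tilde x_j,\tilde y_0\rangle,\langle\tilde x_0,\tilde y_j\rangle)$ is a positive multiple of $(\langle x_j,y_0\rangle,\langle x_0,y_j\rangle)$. Hence a vector $z$ in the kernel satisfies
$$x_j'(y_0x'-yx_0')y_j=0\quad\text{for all }j.$$
This gives $y_0x'=yx_0'$, so $z$ is a multiple of $z_0$. The full differential of $N(z)\tilde z$ at $(z_0,\tilde z_0)$ thus has rank at least $2K-1$. It annihilates the tangent space of the manifold, so $4K-r\le2K+1$. We conclude that $r=2K-1$.

**Step 2: a polynomial identity.** Choose $2K-1$ rows of $N$ that are independent at $z_0$. Let $f(z)=(f_1(z),f_2(z))$ be their vector of signed maximal minors. The entries of $f_1$ have bidegree $(K,K-1)$, and those of $f_2$ have bidegree $(K-1,K)$.

We have $N(z)f(z)=0$ identically. Wherever $f(z)\ne0$, it spans the kernel of $N(z)$. Hence $f(z_j)=s_j\tilde z_j$ for scalars $s_j$, with $s_0\ne0$.

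Put $\Gamma(z,w)=\langle f_1(z),f_2(w)\rangle$, so that $\Gamma(z_0,z_0)>0$. We claim that for all $z=(x,y)$ and $w=(u,v)$,
$$\langle x,v\rangle\,\Gamma(w,z)=\langle u,y\rangle\,\Gamma(z,w). \tag{7}$$
For fixed $z$, the difference of the two sides has bidegree $(K,K)$ in $w$. At $w=z_j$ it equals $s_jE_j(z,f(z))=0$, which proves the claim. By (7) and continuity,
$$\langle x,v\rangle=0\ \Longrightarrow\ \Gamma(z,w)=0. \tag{8}$$

**Step 3: separation of variables.** Take a basis $x^1,\dots,x^K$, its dual basis $v^1,\dots,v^K$, and arbitrary vectors $y^k,u^k$. Put $z^k=(x^k,y^k)$ and $w^k=(u^k,v^k)$. By (8), the matrix $(\Gamma(z^k,w^l))_{k,l}$ is diagonal.

Any pair with $\langle x,v\rangle=1$ extends to dual bases, and $\Gamma$ is nonzero and homogeneous in $v$. So each diagonal entry is a nonzero rational function of our choices. For generic choices all these entries are nonzero, and then $(f_1(z^k))_k$ and $(f_2(w^k))_k$ are both bases.

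By (8), $f_1(x^1,y)$ is orthogonal to $f_2(w^2),\dots,f_2(w^K)$ for every $y$. It therefore lies on a line that does not depend on $y$. The same argument applies to $f_2(u,v^1)$. These statements hold on open sets of $x^1$ and $v^1$, so we obtain the polynomial identities
$$f_1(x,y)\wedge f_1(x,\bar y)=0,\qquad f_2(x,y)\wedge f_2(\bar x,y)=0. \tag{9}$$

**Step 4: linearity.** By (9), $f_1(x_0,v)=b(v)f_1(z_0)$ and $f_2(x,y_0)=a(x)f_2(z_0)$ for polynomials $a,b$ with $a(x_0)=b(y_0)=1$. Apply (7) with $z=(x,y_0)$ and $w=(x_0,v)$. This gives
$$\langle f_1(x,y_0),f_2(x_0,v)\rangle=\lambda\,a(x)b(v)\langle x,v\rangle,\qquad\lambda=\frac{\Gamma(z_0,z_0)}{\langle x_0,y_0\rangle}>0.$$
Let $x$ and $v$ run over bases on which $a$ and $b$ do not vanish. The resulting matrix is nonsingular, so the corresponding values of $f_1$ and of $f_2$ are bases. Solving the displayed equation against these bases gives
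$$f_1(x,y_0)=\sqrt\lambda\,a(x)M^{-T}x,\qquad f_2(x_0,v)=\sqrt\lambda\,b(v)Mv$$
for an invertible $M$.

By (9), near $z_0$ we can write $f_1(z)=\omega_1(z)M^{-T}x$ and $f_2(z)=\omega_2(z)My$, where $\omega_1(z_0)=\omega_2(z_0)=\sqrt\lambda$. Identity (7) with $w=z_0$ shows that $\omega_1=\omega_2$ near $z_0$. Hence $E_j(z,(M^{-T}x,My))=0$ near $z_0$, and so for all $z$.

Comparing coefficients of this bilinear identity gives
$$y_j(M'\tilde x_j)'=(M^{-1}\tilde y_j)x_j'\quad\text{for every }j.$$
Thus $M'\tilde x_j=c_jx_j$ and $M^{-1}\tilde y_j=c_jy_j$ with the same scalar $c_j$. Positivity gives $c_ic_j>0$ for all $i,j$. Replacing $M$ by $-M$ if needed makes every $c_j$ positive. ∎

### A.2 Proof of Theorem 2.2

Condition (I3) passes to the $z_i$, because $P$ is invertible and forms are homogeneous in $x$. If $\tilde K<K$, pad $\tilde x_i$ and $\tilde y_i$ with zeros. Theorem 3.1 gives $\tilde y_i=c_iMy_i$. These vectors span $\mathbb R^K$, so $\tilde K=K$.

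By (I2), $M$ maps the nonnegative orthant onto itself. After relabelling column communities, it is a positive diagonal matrix $D_2$. Then
$$\tilde\theta_i\tilde\pi_{r,i}=c_i\theta_i\,\tilde P^{-T}D_2^{-1}P'\pi_{r,i}.$$
By (I2) again, after relabelling row communities, $\tilde P^{-T}D_2^{-1}P'$ is a positive diagonal matrix $D_1$. Thus $P=D_1\tilde PD_2$. Sinkhorn's theorem gives $P=\tilde P$, $D_2=sI$ and $D_1=I/s$. Memberships sum to one, so $c_i=1/s$, the membership matrices agree, and $\tilde\theta=\theta/s^2$. ∎

## Appendix B Basic properties

**Lemma B.1.** *For $n\times n$ matrices,*
$$\|B\|_\diamond\le\frac{\|B\|}n\le\frac{|B|}n,\qquad\|B\circ E\|_\diamond\le\gamma(E)\|B\|_\diamond,\qquad\frac{|B|^2}{n^2}\le\gamma(B)\|B\|_\diamond.$$
*Moreover, $\gamma(T)\le C_0$ for a constant $C_0$.*

*Proof.* The first chain is immediate. If $E_{ij}=\langle a_i,b_j\rangle$, then
$$\Big|\sum_jB_{ij}E_{ij}v_j\Big|\le|a_i|\,\Big|\sum_jB_{ij}\,b_j\otimes v_j\Big|,$$
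which gives the second bound. For the third, write $B_{ij}=\langle u_i,v_j\rangle$ and apply Cauchy–Schwarz to $|B|^2=\sum_i\langle u_i,\sum_jB_{ij}v_j\rangle$.

Tensoring factorizations shows that $\gamma$ is submultiplicative under $\circ$. Also $\gamma(B)\le\operatorname{rank}(B)\max|B_{ij}|$. To see this, express every row in a row basis of maximal volume, where all coefficients lie in $[-1,1]$ by Cramer's rule.

The matrix $E=J-(\Omega+\Omega')/(2\kappa)$ has entries in $[0,1-\kappa^{-3}]$ and rank at most $2K+1$. Its $m$-th entrywise power has rank at most $(m+1)^{2K}$. Since
$$T=(2\kappa)^{-1}(\Omega-\Omega')\circ\sum_{m\ge0}E^{\circ m},$$
we get $\gamma(T)\le C\sum_m(m+1)^{2K}(1-\kappa^{-3})^m=:C_0$. ∎

For a representative $Z^*$, put $Q_i=y_i^*x_i^{*\prime}$ and $\Lambda_i(h,k)=y_i^*h'-kx_i^{*\prime}$.

**Lemma B.2.** *Fix $L\ge1$, and let $Z^*=g_MZ$ with $M\in\mathcal M(L)$. The following hold with constants that also depend on $L$.*

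*(a) $|z_i^*|\le C$ and $\langle x_i^*,y_j^*\rangle\ge c$.*

*(b) $n^{-1}\sum_ip(z_i^*)^2\ge c|p|^2$ for all forms of bidegree at most $(K,K)$. In particular, $n^{-1}\sum_j\operatorname{tr}(BQ_j)^2\ge c|B|^2$ for every $K\times K$ matrix $B$.*

*(c) $|\Lambda_i(h,k)|\ge c|(h,k)|$ whenever $\mathbf 1'k=0$.*

*Proof.* Part (a) holds because $L^{-1}\le\mathbf 1'My_i\le L\sqrt K$.

For (b), multiply a form by powers of $\mathbf 1'x$ and $\mathbf 1'y$ to reach bidegree $(K,K)$. This is an injective linear operation that preserves values on $\Delta\times\Delta$. So the inequality in Assumption 4.1 extends to lower bidegrees. The vectors $x_i^*,y_i^*$ arise from $\pi_{r,i},\pi_{c,i}$ through well-conditioned linear maps and scalar factors of order one. These change only the constant.

For (c), we have $\mathbf 1'\Lambda_i=h'$ and $|k||x_i^*|\le|\Lambda_i|+|y_i^*||h|$. By (a), $|x_i^*|\ge c$. ∎

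## Appendix C Proofs of consistency for DiMO

### C.1 Proof of Lemma 4.2

Write $\hat T-T=B+(W-J)\circ T$, where $B=W\circ(F-T)$. By Lemma B.1, the second term has $\diamond$-norm at most $C_0\delta$.

For a unit vector $u$ and $v\in\{\pm1\}^n$,
$$u'Bv=\sum_{i<j}W_{ij}(u_iv_j-u_jv_i)(F_{ij}-T_{ij}).$$
Given $G$, the summands are independent and centered. The squared coefficients sum to at most $2\sum_iu_i^2|W(i,:)|^2\le2n^2\delta^2$. Hoeffding's inequality gives $\mathbb P(u'Bv>4\delta n^{3/2})\le e^{-4n}$.

Take a union bound over all $v$ and over a $1/2$-net of the sphere of size at most $5^n$. With probability at least $1-e^{-n}$, we get $\max_v|Bv|\le8\delta n^{3/2}$.

For positive semidefinite $E$, Nesterov (1998) proved
$$\max\{\operatorname{tr}(E\Sigma):\Sigma\succeq0,\ \Sigma_{jj}\le1\}\le\frac\pi2\max_{v\in\{\pm1\}^n}v'Ev.$$
For $E=B'B$ the left side is $n^3\|B\|_\diamond^2$. Hence $\|B\|_\diamond\le11\delta$. ∎

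### C.2 Proof of Lemma 4.3

**The selected candidate fits $T$.** Since $T$ is feasible in the definition of $\bar T$, we have $\|\bar T-T\|_\diamond\le C\delta$ and $\gamma(\bar T-T)\le2C_0$. By Lemma B.1, $|\bar T-T|^2\le Cn^2\delta$.

Use Lemma B.2 with $M=I$. Call $j$ good if column $j$ of $\bar T-T$ has mean square at most $C'\delta$. For large $C'$ the fraction of other nodes is small, so
$$\frac1n\sum_{j\text{ good}}\operatorname{tr}(BQ_j)^2\ge c|B|^2.$$
Choose $K^2$ good nodes $j_a$ whose matrices $Q_{j_a}$ span maximal volume. Every good $Q_j$ is a combination of these with coefficients in $[-1,1]$. Hence $\sum_a\operatorname{tr}(BQ_{j_a})^2\ge c|B|^2$.

For $z\in\mathcal Z$, direct computation gives
$$t(z,z_j)-t(z_i,z_j)=\frac{2\operatorname{tr}(\Lambda_i(z-z_i)Q_j)}{(\langle x,y_j\rangle+\langle x_j,y\rangle)(\Omega_{ij}+\Omega_{ji})}.$$
By Lemma B.2(c), it follows that $\sum_a(t(z,z_{j_a})-T_{ij_a})^2\ge c|z-z_i|^2$.

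Consider the candidate built from these nodes and from the net points nearest to the $z_{j_a}$. The function $t$ is Lipschitz on $\mathcal Z^2$. Comparing with the net point nearest to $z_i$ shows that the $i$-th position of this candidate has error at most
$$C\Big(\sqrt\delta+\sum_a|\bar T_{ij_a}-T_{ij_a}|\Big).$$
Its error in $\|\cdot\|_n$ is thus at most $C\sqrt\delta$. The selected candidate fits $\bar T$ at least as well, so
$$|T(Z^\sharp)-T|\le Cn\sqrt\delta. \tag{10}$$

**Exact fits.** Let $\nu$ be a probability measure on pairs $(z,\tilde z)\in\mathcal Z^2$. Suppose its first marginal satisfies the inequalities of Lemma B.2(b), with the constant for $M=I$. Suppose also that $t(z,w)=t(\tilde z,\tilde w)$ holds $\nu\otimes\nu$-almost everywhere.

By continuity this equality holds on the support of $\nu$. Theorem 3.1 gives $\tilde z=s\,(N^{-T}x,Ny)$ on the support, where $s>0$ and
$$s^2=\langle\tilde x,\tilde y\rangle/\langle x,y\rangle\in[\kappa^{-3},\kappa^3].$$
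So $Ny$ and $N^{-T}x$ are bounded on the support. The inequalities for linear forms then give $\|N\|,\|N^{-1}\|\le C$.

Put $a=\int\tilde x\,d\nu$ and $M=\operatorname{diag}(a)N$. Then
$$M'\mathbf 1=N'a=\int sx\,d\nu\ge\kappa^{-7/2}\mathbf 1.$$
Hence $M\in\mathcal M(L)$ for some $L\ge\kappa^2$ depending only on $K,\kappa$. On the support, $g_{\operatorname{diag}(a)}\tilde z=g_Mz$.

**Compactness.** Suppose the lemma fails for this $L$ and some $\varepsilon$. Take counterexamples with $\delta\to0$. Along a subsequence, the empirical measures of $(z_i,z_i^\sharp)$ converge weakly. By (10), the limit $\nu$ has the two properties above. Also $a^\sharp\to a$, and $g_M$ is continuous on all of $\mathcal Z$. Therefore
$$\|Z_0-g_MZ\|_n^2\to\int|g_{\operatorname{diag}(a)}\tilde z-g_Mz|^2\,d\nu=0,$$
a contradiction. ∎

### C.3 Proof of Lemma 4.4

Let $(h_i,k_i)$ be the rows of $H$, and abbreviate $\Lambda_i=\Lambda_i(h_i,k_i)$. Put $\Omega^*=X^*Y^{*\prime}$, $\dot\Omega=H_xY^{*\prime}+X^*H_y'$ and $e=\|\mathcal R_T(\dot\Omega)\|_\diamond$. The matrix $D=\frac12(\Omega^*+\Omega^{*\prime})\circ\mathcal R_T(\dot\Omega)$ has entries
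$$D_{ij}=\dot\Omega_{ij}\Omega^*_{ji}-\dot\Omega_{ji}\Omega^*_{ij}=\operatorname{tr}(\Lambda_iQ_j)-\operatorname{tr}(\Lambda_jQ_i).$$
By Lemma B.1, $\|D\|_\diamond\le Ce$.

**Reduction to a fixed dimension.** On $K\times K$ matrices, define
$$\mathcal S(Q)=\frac1n\sum_j\operatorname{tr}(QQ_j)Q_j,\qquad\mathcal L(Q)=\mathcal S^{-1}\Big(\frac1n\sum_j\operatorname{tr}(\Lambda_jQ)Q_j\Big).$$
Lemma B.2(b) gives $\|\mathcal S^{-1}\|\le C$, and so $\|\mathcal L\|\le C\|H\|_n$. Since $n^{-1}\sum_jD_{ij}Q_j=\mathcal S(\Lambda_i-\mathcal LQ_i)$, the definition of $\|\cdot\|_\diamond$ gives
$$\|(\Lambda_i-\mathcal LQ_i)_i\|_n\le Ce. \tag{11}$$

Let $\mathcal L^\dagger$ be the adjoint of $\mathcal L$ for the form $\operatorname{tr}(Q\tilde Q)$. Replacing each $\Lambda_i$ by $\mathcal LQ_i$ changes $D$ by at most $Ce$ in $\|\cdot\|_\diamond$. The new entries are $\operatorname{tr}((\mathcal L-\mathcal L^\dagger)(Q_i)Q_j)$. Testing against the $Q_j$ again and using Lemma B.2(b) gives $\|\mathcal L-\mathcal L^\dagger\|\le Ce$.

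Let $\Phi(\mathcal L)$ be the list of forms
$$(y_ae_b-y_be_a)'\,\mathcal L(yx')\,(x_le_m-x_me_l),\qquad a,b,l,m\le K,$$
where subscripts denote coordinates and the $e_a$ are the standard basis vectors. These forms have bidegree $(2,2)$. At $z_i^*$ each expression vanishes if $\mathcal LQ_i$ is replaced by $\Lambda_i$. By (11) and Lemma B.2(b), $|\Phi(\mathcal L)|\le Ce$.

The linear map $\mathcal L\mapsto(\mathcal L-\mathcal L^\dagger,\Phi(\mathcal L))$ depends only on $K$. So the orthogonal projection $\mathcal L_0$ of $\mathcal L$ onto its kernel satisfies $\|\mathcal L-\mathcal L_0\|\le Ce$ and $\|\mathcal L_0\|\le C\|H\|_n$.

**The kernel.** The condition $\Phi(\mathcal L_0)=0$ says that $p'\mathcal L_0(yx')q=0$ whenever $p\perp y$ and $q\perp x$. Regard this expression as a bilinear form in the matrices $yp'$ and $qx'$. Traceless rank-one matrices span the traceless matrices, so the form vanishes whenever both arguments are traceless. It therefore equals
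$$(p'B_1y)\langle x,q\rangle+\langle p,y\rangle(x'B_2q)$$
for some $B_1,B_2$. That is, $\mathcal L_0(Q)=B_1Q+QB_2$.

Self-adjointness gives $\operatorname{tr}((B_1-B_2)(Q\tilde Q-\tilde QQ))=0$ for all $Q,\tilde Q$. So $B_1-B_2$ is a multiple of $I$. Consequently $\mathcal L_0(Q)=-(BQ+QB)$ with $B=-\mathcal L_0(I)/2$, and $\|B\|\le C\|H\|_n$.

Finally, $\Lambda_i(\dot g_B(z_i^*))=-(BQ_i+Q_iB)=\mathcal L_0Q_i$. The second component of $\dot g_B(z_i^*)$ sums to zero. The claim now follows from (11) and Lemma B.2(c). ∎

### C.4 Proof of Lemma 4.5

We show by induction that $\|Z_s-g_{M_s}Z\|_n\le\varepsilon_s$ with $M_s\in\mathcal M(2L)$. Lemma 4.3 with $\varepsilon=\varepsilon_0$ gives $M_0\in\mathcal M(L)$. All iterates have positions bounded by $R$. For $Z_0$ this holds because $\operatorname{diag}(a^\sharp)\in\mathcal M(L)$.

Put $Z^*=g_{M_s}Z$, which is feasible for (5). For any feasible $\tilde Z=Z^*+H$ we have $\|H\|_n\le2\varepsilon_s$. The argument of $\mathcal R_{\hat T}$ in (5) equals
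$$X^*Y^{*\prime}+(H_xY^{*\prime}+X^*H_y')+\big[H_xH_y'-(\tilde X-X_s)(\tilde Y-Y_s)'\big].$$
The square bracket has Frobenius norm at most $5n\varepsilon_s^2$. The whole matrix has $\gamma$-norm at most $3R^2$, so replacing $\hat T$ by $T$ changes (5) by at most $C\delta$. Since $|T_{ij}|\le1$, the objective is within $C(\varepsilon_s^2+\delta)$ of
$$\|\mathcal R_T(H_xY^{*\prime}+X^*H_y')\|_\diamond.$$
Comparing the minimizer with $H=0$ shows that this last quantity is at most $C(\varepsilon_s^2+\delta)$ for $H=Z_{s+1}-Z^*$.

Take $B$ from Lemma 4.4, so that $\|B\|\le C\varepsilon_s$, and set $M_{s+1}=(I+B)M_s$. Uniformly in $i$,
$$g_{I+B}z_i^*=z_i^*+\dot g_B(z_i^*)+O(\|B\|^2).$$
Therefore
$$\|Z_{s+1}-g_{M_{s+1}}Z\|_n\le C(\varepsilon_s^2+\delta)\le\varepsilon_s/2,$$
provided $\varepsilon_0$ is small and $C_1$ is large. Moreover $\|M_{s+1}-M_0\|\le C\sum_m\varepsilon_m\le2C\varepsilon_0$. For small $\varepsilon_0$ this keeps $M_{s+1}$ in $\mathcal M(2L)$, which completes the induction. At termination $\varepsilon_s\le C_1\delta$. ∎

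### C.5 Proof of Theorem 4.6

The loss is bounded, so we may assume that $\delta/\sqrt\alpha$ is below a small constant. Let $Z^*$ be the representative from Lemma 4.5. Then $|\hat b-b^*|\le C\delta$.

By Markov's inequality, all but $\alpha n/4$ nodes have position error at most $C\delta/\sqrt\alpha$. Call these nodes accurate. The denominators $\langle x_i^*,b^*\rangle$ are at least $c$. So for large $C_2$, each accurate node is within $\tau$ of its ideal point in both clouds.

A kept point has an accurate point within distance $2\tau$, so it lies within $3\tau$ of the ideal simplex. Each corner has at least $3\alpha n/4$ accurate pure nodes. These lie within $2\tau$ of one another and are all kept.

We use Theorem 3 of Gillis and Vavasis (2014) in the following form. Let the singular values of a $K\times K$ matrix lie in $[c,C]$. Suppose all input points lie within $\epsilon$ of the convex hull of its columns, and each column has an input point within $\epsilon$. If $\epsilon$ is below a constant, successive projection returns the columns, in some order, with error $O(\epsilon)$.

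The diagonal entries of $D_1,D_2$ in (3) are of order one, so this result applies to $U$ and $V$. After relabelling,
$$\|\hat U-U\|+\|\hat V-V\|\le C\tau.$$

The Sinkhorn factors, taken modulo their scalar ambiguity, are uniformly locally Lipschitz on compact sets of positive matrices. Indeed, in logarithmic scaling coordinates the Jacobian of the row and column sums has quadratic form $\sum_{k,l}P_{kl}(a_k+b_l)^2$. Its kernel is exactly the scalar ambiguity, so the implicit function theorem applies. The output does not depend on this scalar. We may thus assume $\|\hat D_1-D_1\|+\|\hat D_2-D_2\|\le C\tau$.

The vectors formed in Step 5 are now within $C(\tau+|\hat z_i-z_i^*|)$ of those in (3). The latter are nonnegative and have sums at least $c$. Taking positive parts and normalizing gives
$$\|\hat\pi_{r,i}-\pi_{r,i}\|_1+\|\hat\pi_{c,i}-\pi_{c,i}\|_1\le C(\tau+|\hat z_i-z_i^*|). \tag{12}$$
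Squaring and averaging proves the theorem. ∎

### C.6 Proof of Corollary 4.7

Let $A_0$ be the adjacency matrix of the random graph. With probability at least $1-e^{-n}$, at most $10n/d$ nodes have degree above $20d$. To see this, let $m=\lceil10n/d\rceil$. A set of $m$ such nodes touches more than $10dm$ edges, while the mean is at most $dm$. Chernoff's inequality and a union bound give probability at most $2^n(e/10)^{10dm}\le e^{-n}$.

We use Theorem 1.1 of Le, Levina and Vershynin (2017). With probability at least $1-n^{-3}$, the following holds. If edge weights at any set of at most $10n/d$ nodes are reduced, and the resulting matrix $A_1$ has maximal degree $d'$, then $\|A_1-\mathbb EA_0\|\le C(\sqrt d+\sqrt{d'})$.

Delete all edges at nodes of degree above $20d$, and set $W=(n/d)A_1$. This matrix is supported on $G$. It satisfies
$$\|W-J\|_\diamond\le C/\sqrt d,\qquad n^{-1}\max_i|W(i,:)|\le\sqrt{20/d}.$$
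Hence $\delta(G)\le C/\sqrt d$, and Theorem 4.6 applies. The bound in expectation follows because the loss is bounded and $d\le n$.

Under (2) with $S_{ij}\ge\rho$, the edges are independent with probabilities at least $\rho/\kappa^2$. The skeleton can thus be coupled to contain a random graph with $d=n\rho/\kappa^2$. If this number is below one, the claim is trivial. ∎

### C.7 Proof of Theorem 4.8

Put $r=\sqrt{\log n/d}$. We may assume that $r$ is below a small constant.

Apply Hoeffding's inequality to the entries of the Gram matrix in Assumption 4.1. With probability at least $1-Ce^{-cn}$, both halves have at least $n/3$ nodes and satisfy its last inequality with $4\kappa$. The proofs of Lemmas 4.2–4.5 do not use pure nodes. Together with Section C.6, they show that the estimates on $V_1$ have root mean square error $C/\sqrt d$ relative to some $Z^*=g_MZ$, except with probability $Cn^{-3}$.

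Condition on the split and on the data inside $V_1$. This fixes $M$, and the edges between the halves remain independent.

Let $\mathcal E_i^*$ be the linear map (6) with $z_j^*$ in place of $\hat z_j$, and put $\Omega^*=X^*Y^{*\prime}$. Its expectation is
$$\bar{\mathcal E}_i(z)=\sum_{j\in V_1}\frac{2p_{ij}}{\Omega^*_{ij}+\Omega^*_{ji}}\operatorname{tr}\big(\Lambda_i(z-z_i^*)Q_j\big)\,Q_j.$$
It vanishes at $z_i^*$. Take the trace against $\Lambda_i(z-z_i^*)$ and use Lemma B.2. This gives
$$|\bar{\mathcal E}_i(z)|\ge cd_i|z-z_i^*|\quad\text{whenever }\mathbf 1'y=1.$$

By Cauchy–Schwarz, $\sum_jp_{ij}\le\kappa d_i$ and $\sum_{j\in V_1}p_{ij}|\hat z_j-z_j^*|\le Cd_i/\sqrt d$. All summands below are bounded. Bernstein's inequality gives, for all $i\in V_2$ with probability at least $1-Cn^{-3}$,
$$\|\mathcal E_i^*-\bar{\mathcal E}_i\|\le C\sqrt{d_i\log n},$$
$$\|\mathcal E_i-\mathcal E_i^*\|\le C\sum_{j\in V_1,\,j\sim i}|\hat z_j-z_j^*|\le C\Big(\frac{d_i}{\sqrt d}+\log n\Big).$$
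Both bounds are at most $Cd_ir$. Since $|\mathcal E_i(\hat z_i)|\le|\mathcal E_i(z_i^*)|$, we obtain
$$cd_i|\hat z_i-z_i^*|\le Cd_ir\,(2|z_i^*|+|\hat z_i-z_i^*|).$$
Hence $|\hat z_i-z_i^*|\le Cr$ for every $i\in V_2$.

In the second pass, the bound on $\mathcal E_i^*-\bar{\mathcal E}_i$ holds for the same reason. Except with probability $Cn^{-3}$, every node $i$ has at most $Cd_i$ neighbours. The uniform bound on $V_2$ then gives $\|\mathcal E_i-\mathcal E_i^*\|\le Cd_ir$ without any use of independence.

Thus every position has error at most $Cr$. The argument of Section C.5 applies with $\tau=Cr$ and no filtering, and (12) gives the result. ∎

### C.8 Proof of Theorem 4.9

Take $\theta_i=1$ and $P=(I+\mathbf 1\mathbf 1'/K)/2$. Choose $m=\lfloor n/4\rfloor$ nodes of expected degree at most $4d$, and call them free.

Among the other nodes, make $\lceil n/(8K)\rceil$ pure on both sides for each community. Spread the rest evenly over a fixed finite subset of $\Delta\times\Delta$ that satisfies (I3). For large $\kappa$ and $n$, Assumption 4.1 then holds whatever the free memberships are.

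For $\sigma\in\{\pm1\}^m$, give free node $i$ the memberships
$$\pi_{r,i}=\pi_{c,i}=\mathbf 1/K+\sigma_ih(e_1-e_2),\qquad h=c_1/\sqrt d\le1/(4K).$$
Changing one sign changes only the orientation probabilities at that node, each by $O(h)$. These probabilities are bounded away from $0$ and $1$. The Kullback–Leibler divergence between the two laws is therefore at most $Cdh^2$, which is at most $1/2$ for small $c_1$.

By Pinsker's inequality and Assouad's lemma, every estimator of $\sigma$ has maximal expected Hamming error at least $m/4$.

Because of the pure nodes, a nontrivial relabelling costs at least $1/(2K)$ in $\ell$. So two hypotheses at Hamming distance $k$ have loss exactly $16h^2k/n$ on either side. The function $\sqrt\ell$ satisfies the triangle inequality. Replacing an estimator by the nearest hypothesis thus multiplies its loss by at most four. The maximal risk is at least $h^2m/n\ge c/d$. ∎
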